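# Shattered Gradients on a Single Wire: If only second moments matter, why keep the width?

Claude

*Autonomous unpublished manuscript*

## Abstract

Balduzzi et al. (2017) showed, in a model of rectifier networks at initialization, that the correlation between gradients at two inputs is $2^{-L}$ after $L$ feedforward layers, but of order $1/\sqrt{L}$ in resnets with batch normalization. Existing derivations either expand the gradient over paths or propagate covariances through the layers. We give a proof that does neither. The covariance sees only the second moments of the weights, and these can be matched by a matrix with one nonzero row. The network then collapses to a single random wire, and the theorem reduces to the probability that every neuron on the wire is active for both inputs. The argument is exact at every width and depth. One coin toss per layer extends it to residual and highway networks.

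## 1. Introduction

A good initialization keeps the size of gradients stable as networks deepen (He et al., 2015). It need not keep gradients at different inputs aligned. Balduzzi et al. (2017) called the loss of alignment *shattering*, and proved that it is exponentially fast in feedforward nets and much slower in normalized resnets.

Their proof accounts for all $N^L$ paths through a network of width $N$, yet $N$ appears in none of the answers. This suggests a question: **can the width be removed before the computation starts?** We show that it can. The theorems below are theirs, in their model. The contribution is the proof, together with explicit bounds in place of one asymptotic estimate.

**Terminology.** The rectifier is $\rho(t)=\max(0,t)$. A neuron is *active* for an input if its rectifier has a positive argument, and *co-active* for two inputs if it is active for both. A *wire* is a chain that uses one neuron in each layer.

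### 1.1. From a network to a wire

**The covariance cannot tell a dense layer from a single neuron.** Once the activations are fixed, a gradient is linear in the weights of each layer. A product of two gradients is therefore quadratic in them, and its mean depends only on their second moments. The He initialization has uncorrelated weights of variance $2/N$. So does the following rule: pick one of the $N$ neurons at random, give it incoming weights $\pm\sqrt2$, and set all other weights to zero.

**On a wire the answer can be read off.** Apply the rule in every layer. The gradient is now $\pm2^{L/2}$ if all $L$ chosen neurons are active, and zero otherwise. The sign does not depend on the input. If half of each layer is active and a quarter is co-active, then

$$\text{variance}=2^L\cdot 2^{-L}=1,\qquad \text{covariance}=2^L\cdot4^{-L}=2^{-L}.$$

### 1.2. Outline

Section 2 specifies the model and section 3 states the results. The proofs are in the appendix. Section A1 proves the main theorem and needs no lemmas. Section A2 adds skip-connections, and section A3 checks two modeling conventions.

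### 1.3. Related work

The proof in Balduzzi et al. (2017) writes gradients as sums of path-weights, shows that distinct path-weights are orthogonal, and counts co-active paths. Resnets require a second family of paths, indexed by subsets of layers. Martens et al. (2021, appendix I) review the method, and Lakshminarayanan & Singh (2021) express the count as a product of layerwise kernels.

The shortest earlier argument we know is the backward recursion, used by He et al. (2015) for variances and by Schoenholz et al. (2017, section 7.9) for covariances. Yang & Schoenholz (2017) give the variance recursion for resnets. With fixed activations, the recursion yields a rigorous proof of theorem 1. One expands a product of two $N$-term sums, discards the off-diagonal terms, and sums the rest under the inductive hypothesis that all neurons in the next layer have the same covariance.

That proof is also brief, and the gain over it lies in what has to be computed. Here no sum over neurons or paths is expanded and no intermediate covariance is tracked. The moments of one matrix are checked, after which the product of the two gradients *is* a constant times the indicator of an event.

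The ingredients have precedents. Exchanging independent variables for others with matching moments goes back to Lindeberg (1922). Dadoun et al. (2025) exchange layers for Gaussian ones to study the stability of Jacobians. Sparse sign matrices stand in for Gaussian ones in random projections (Achlioptas, 2003). Hanin & Nica (2018) rewrite path expansions of moments as averages over random paths, and Oktay et al. (2021) sample paths to obtain unbiased gradient estimates. We are not aware of earlier use of moment matching to reduce the shattering theorem to a wire.

## 2. Observations on the model

All the architectures are instances of

$$\mathbf x_l=a_l\,\mathbf x_{l-1}+b_l\,\rho(\mathbf W^l\mathbf x_{l-1}),\qquad l=1,\dots,L, \tag{1}$$

where $\mathbf x_l\in\mathbb R^N$ and $a_l,b_l$ are constants. The weights are independent, with mean zero and variance $2/N$. Nothing else is assumed about their distribution.

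Let $A_i^l(k)\in\{0,1\}$ indicate whether neuron $k$ of layer $l$ is active for input $\mathbf x^{(i)}$, and let $\mathbf D_i^l$ be the diagonal matrix with these entries. By the chain rule, the derivative of the sum of the outputs with respect to neuron $n$ of layer $0$ is

$$\nabla_i=\mathbf 1^\top\big(a_L\mathbf I+b_L\mathbf D_i^L\mathbf W^L\big)\cdots\big(a_1\mathbf I+b_1\mathbf D_i^1\mathbf W^1\big)\mathbf e_n. \tag{2}$$

We keep three conventions from the proofs of Balduzzi et al. (2017).

**Activations are held fixed when averaging over weights.** Their lemma A1 takes the activations outside the expectation. Random activations that are independent of the weights are covered by conditioning. The convention cannot be dropped, since theorem 1 is false without it; see remark A1.

**Batch normalization is a deterministic rescaling.** It divides each residual branch by the square root of the variance accumulated over the preceding modules. Batch statistics are not differentiated. De & Smith (2020) study this downscaling in detail.

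**Weights precede the rectifier.** This is the order used in their proof of theorem 3. Their main text displays the opposite order, which is treated in remark A2.

## 3. Analysis

**Proof strategy.** Replace each layer by one that has the **same second moments** and sends basis vectors to multiples of basis vectors. The matrix product in (2) then becomes a product of scalars, and $\nabla_i\nabla_j$ becomes a product of **independent factors**, one for each layer.

**Assumption 1** (typical inputs). *In every layer, each input activates $N/2$ neurons, and any two distinct inputs have $N/4$ co-active neurons.*

**Definition 1.** *With expectations taken over the weights, set*

$$\mathcal C(i,j)=\mathbb E[\nabla_i\nabla_j],\qquad \mathcal C(i)=\mathcal C(i,i),\qquad \mathcal R(i,j)=\frac{\mathcal C(i,j)}{\sqrt{\mathcal C(i)\,\mathcal C(j)}}.$$

As in the original, these are called covariance, variance and correlation. Note that $\mathbb E[\nabla_i]=\prod_l a_l$, so the moments are centered for feedforward nets and uncentered when every layer has a skip-connection. The theorems and corollary below take assumption 1 as given, with $i\ne j$.

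### 3.1. Feedforward networks

The main result is

**Theorem 1** (shattering in feedforward nets). *Let $a_l=0$ and $b_l=1$. Then*

*a) $\mathcal C(i)=1$;*

*b) $\mathcal C(i,j)=2^{-L}$.*

The proof gives the correlation a meaning. It is the probability that a random wire is active for the second input, given that it is active for the first.

### 3.2. Residual networks

Skip-connections let the wire bypass layers. The resulting formula holds for arbitrary activations.

**Proposition 1** (one factor per layer). *Let $q_l$ be the fraction of neurons in layer $l$ that are active for both $\mathbf x^{(i)}$ and $\mathbf x^{(j)}$, where $i=j$ is allowed. Then*

$$\mathcal C(i,j)=\prod_{l=1}^L\big(a_l^2+2q_lb_l^2\big).$$

Under assumption 1 this reads

$$\mathcal C(i)=\prod_l\big(a_l^2+b_l^2\big),\qquad \mathcal C(i,j)=\prod_l\big(a_l^2+\tfrac12b_l^2\big)\quad(i\neq j). \tag{3}$$

**Theorem 2** (resnets without normalization). *Let $a_l=b_l=1$. Then*

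*a) $\mathcal C(i)=2^L$;*

*b) $\mathcal C(i,j)=(3/2)^L$ and $\mathcal R(i,j)=(3/4)^L$.*

### 3.3. Rescaling in resnets

Taking $a_l=b_l=1/\sqrt2$ in (3) restores unit variance and leaves the correlation at $(3/4)^L$. To slow the decay, the residual branch must shrink relative to the skip-connection.

Following the original indexing, a normalized resnet with $L$ layers has $L-1$ modules. Module $l$ has $a_l=1$ and $b_l=\beta/\sqrt{v_l}$, where $\beta>0$ and $v_l$ is the variance $\mathcal C(i)$ of the network formed by the first $l-1$ modules. In particular $v_1=1$.

**Theorem 3** (resnets with batch normalization and $\beta$-rescaling). *For all $L\ge1$ and $\beta>0$,*

*a) $\mathcal C(i)=v_L=\beta^2(L-1)+1$;*

*b) $\mathcal C(i,j)=\kappa_L\sqrt{v_L}$ and $\mathcal R(i,j)=\kappa_L/\sqrt{v_L}$, where $\kappa_L$ increases with $L$ and*

$$1\le\kappa_L\le\sqrt{1+\beta^2/2}.$$

Hence $\kappa_L$ has a limit $\kappa$ depending on $\beta$. The covariance is asymptotic to $\kappa\beta\sqrt L$ and the correlation to $\kappa/(\beta\sqrt L)$. These are the rates of Balduzzi et al. (2017), whose notation $\sim$ suppresses the constant. The bounds are also informative at finite depth: for $\beta=0.1$ and $L=100$ they give $0.708<\mathcal R(i,j)<0.711$.

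### 3.4. Highway networks

**Corollary 1** (highway networks with scalar gates). *Let $a_l=\gamma_1$ and $b_l=\gamma_2$, where $\gamma_1^2+\gamma_2^2=1$. Then*

*a) $\mathcal C(i)=1$;*

*b) $\mathcal R(i,j)=(\gamma_1^2+\frac12\gamma_2^2)^L$.*

For $\gamma_2^2=1/L$ the correlation is $(1-\frac1{2L})^L$, which tends to $e^{-1/2}$.

## 4. Conclusion

The shattering theorem concerns second moments, so it can be proved using any weights with the right second moments. Keeping one neuron per layer turns it into a statement about a single random wire, and explains why the width never appears in the formulas.

The wire also shows how little the formulas say about the distribution of gradients. In the feedforward case its gradient vanishes with probability $1-2^{-L}$, although its covariances are exactly those of the dense network. Higher moments, and activations that depend on the weights, require other methods.

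# APPENDIX

Throughout, $k_l$ is uniform on $\{1,\dots,N\}$ and $\boldsymbol\varepsilon_l$ is uniform on $\{\pm1\}^N$, and all these variables are independent.

## A1. The wire

**Proof of theorem 1.** With the other layers fixed, $\nabla_i\nabla_j$ is a quadratic form in $\mathbf W^l$ by (2). Since the layers are independent, each in turn can be replaced by an independent matrix with the same second moments, without changing $\mathbb E[\nabla_i\nabla_j]$. Take

$$\mathbf W^l=\sqrt2\,\mathbf e_{k_l}\boldsymbol\varepsilon_l^\top .$$

The moments match: each entry has mean square $2/N$, entries in different rows are never both nonzero, and entries in the same row have independent signs.

Now $\mathbf D_i^l\mathbf W^l$ sends every basis vector to $\pm\sqrt2\,A_i^l(k_l)\,\mathbf e_{k_l}$, with a sign that does not depend on $i$. Therefore

$$\nabla_i\nabla_j=2^L\prod_{l=1}^LA_i^l(k_l)\,A_j^l(k_l).$$

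By assumption 1, the product equals one with probability $2^{-L}$ if $i=j$ and $4^{-L}$ if $i\ne j$, and is zero otherwise. □

## A2. The wire with skip-connections

**Proof of proposition 1.** Write the $l$th factor in (2) as $a_ls_l\mathbf I+b_l\mathbf D_i^l\mathbf W^l$ with $s_l=1$. Then $\nabla_i\nabla_j$ is a quadratic form in the pair $(s_l,\mathbf W^l)$, so again only second moments matter. Toss an independent fair coin in each layer and take

$$(s_l,\mathbf W^l)=\begin{cases}(\sqrt2,\ \mathbf 0)&\text{on heads (skip the layer),}\\ (0,\ 2\,\mathbf e_{k_l}\boldsymbol\varepsilon_l^\top)&\text{on tails (enter it).}\end{cases}$$

This preserves $\mathbb E[s_l^2]=1$, $\mathbb E[s_l\mathbf W^l]=\mathbf 0$, and the second moments of $\mathbf W^l$.

On heads the layer sends $\mathbf e_m$ to $\sqrt2\,a_l\mathbf e_m$. On tails it sends $\mathbf e_m$ to $\pm2b_lA_i^l(k_l)\mathbf e_{k_l}$, with a sign that does not depend on $i$. So $\nabla_i\nabla_j$ is a product of independent factors, equal to $2a_l^2$ on heads and $4b_l^2A_i^l(k_l)A_j^l(k_l)$ on tails. The $l$th factor has mean $a_l^2+2q_lb_l^2$. □

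**Proof of theorem 2 and corollary 1.** Substitute the given $a_l$ and $b_l$ into (3). □

**Proof of theorem 3.** a) By (3), $v_{l+1}=v_l(1+\beta^2/v_l)=v_l+\beta^2$, and $v_1=1$.

b) We pair neighboring factors as in Wallis's product. Balduzzi et al. (2017, section A3.4) use this pairing to motivate their approximation, and monotonicity turns it into a bound.

Let $t_m=1+m\beta^2/2$ and $r_m=t_m/t_{m-1}$, so that $r_1>r_2>\dots>1$. Since $v_l=t_{2l-2}$, equation (3) and telescoping give

$$\mathcal C(i,j)=\prod_{l=1}^{L-1}\Big(1+\frac{\beta^2}{2v_l}\Big)=\prod_{l=1}^{L-1}r_{2l-1},\qquad v_L=\prod_{l=1}^{L-1}r_{2l-1}r_{2l}.$$

Hence

$$\kappa_L^2=\frac{\mathcal C(i,j)^2}{v_L}=\prod_{l=1}^{L-1}\frac{r_{2l-1}}{r_{2l}}\le\prod_{l=1}^{L-1}\frac{r_{2l-1}}{r_{2l+1}}=\frac{r_1}{r_{2L-1}}\le1+\frac{\beta^2}2.$$

Every factor $r_{2l-1}/r_{2l}$ exceeds one, so $\kappa_L$ increases from $\kappa_1=1$. □

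For $\beta=1$, Wallis's formula gives $\kappa^2=\prod_{l\ge1}\frac{(2l+1)^2}{2l(2l+2)}=\frac4\pi$, the constant that Balduzzi et al. observed numerically.

## A3. Details on the conventions

**Remark A1** (the activations must be held fixed). One might instead let the weights determine the activations, and condition on assumption 1. Theorem 1 then fails already for $L=1$.

Take Gaussian weights, $N$ divisible by four, inputs $\mathbf x^{(i)}=\mathbf e_1$ and $\mathbf x^{(j)}=\mathbf e_2$, and $n=1$. Then $\nabla_i=\sum_k\rho(W^1_{k1})$. The conditioning constrains only the signs of the weights, so $\nabla_i$ is distributed as a sum of $N/2$ independent copies of $|\mathcal N(0,2/N)|$. Its variance is $1-2/\pi$ and its second moment is $1+(N-2)/\pi$. Neither equals one.

**Remark A2** (rectifier before weights). Suppose the branch in (1) is $\mathbf W^l\rho(\mathbf x_{l-1})$, so that (2) has factors $a_l\mathbf I+b_l\mathbf W^l\mathbf D_i^l$. Make the same replacement as in section A2. On tails, $\mathbf e_m$ now goes to $\pm2b_lA_i^l(m)\mathbf e_{k_l}$: the activation is read at the neuron that the wire leaves.

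Choose $n$ uniformly and independently of everything else. Given the coins, the first layer entered reads neuron $n$, and each later one reads the neuron chosen by the previous layer entered. These neurons are independent and uniform, so $\nabla_i\nabla_j$ has the same law as in section A2. All the results therefore hold on average over $n$.

They hold for each fixed $n$ if the activations are independent of the weights and their law is invariant under relabeling the neurons in the same way in all layers, since the covariance then does not depend on $n$. Some such averaging is necessary for this order of operations. If neuron $n$ is inactive for $\mathbf x^{(i)}$ in every layer, then $\nabla_i=\prod_la_l$ whatever the weights.
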